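# Structural Completeness with Rank-Two Parameters: A Classification of the New Fixed Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Morse showed that a multi-channel linear system whose parameters enter linearly and with rank one can have a fixed spectrum for all parameter values for only two reasons: a fixed eigenvalue at zero, or a firmly fixed eigenvalue. This paper determines what else can happen when the parameters enter affinely with rank at most two, as they do when a component is used twice. One further condition completes the test for structural completeness, and the ways in which it can fail are classified. At almost every operating point, the matrix seen by the parameters of a new fixed eigenvalue is glued together from pieces of three kinds: two copies of one matrix, a self-dual quaternion matrix, or two rings containing the same elements in different orders. No kind can be omitted. A sharp degree bound is also given for arbitrary polynomial parameterizations.

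## I. Introduction

The *fixed spectrum* of the $k$-channel linear system

$$\dot x=Ax+\sum_{i=1}^kB_iu_i,\qquad y_i=C_ix,\qquad x\in\mathbb R^n \tag{1}$$

is the set of numbers that are eigenvalues of $A+\sum_iB_iF_iC_i$ for every choice of the gains $F_i$. No linear time-invariant decentralized controller can move these eigenvalues [1]. Time-varying controllers can remove some of them [2]. Those which survive every decentralized controller are called quotient fixed modes [3], or *firmly fixed* eigenvalues [4].

When the coefficients depend on a parameter vector $p$, the system is called *structurally complete* if its fixed spectrum is empty for some $p$. Sezer and Šiljak [5] characterized this property for independent entries, and Murota [6] allowed constant entries as well. Liu and Morse [4] let a parameter occur in many entries, provided that it enters linearly through a matrix of rank one. By their Theorem 2, such a system is structurally incomplete only if $0$ is always a fixed eigenvalue or there is always a firmly fixed eigenvalue.

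The rank-one assumption is lost as soon as a component is used twice. The pair of identical pendulums in [4] is an example: it is affine in $g/l$, $ka^2/(ml^2)$ and $1/(ml^2)$, which enter with ranks two, one and two. The conclusion of the theorem can also fail at rank two. In the two-channel system

$$\dot\xi=p_1\xi+u_2,\quad \dot\zeta=u_1,\quad y_1=\xi,\quad y_2=\zeta,\qquad \xi\in\mathbb R^2,\ \zeta\in\mathbb R, \tag{2}$$

the eigenvalue $p_1$ is always fixed and never firmly fixed. Here the cause is a duplicated subsystem. It is natural to ask whether duplication is the only new cause, and if not, what the others are.

This paper answers that question. There are three basic mechanisms, and every other case is obtained by gluing them together. The main step is a classification of the matrices with $2\times2$ blocks whose resolvent has scalar diagonal blocks.

Earlier work on repeated parameters treats particular families, such as networks of identical subsystems [7] and symmetric networks [8]. The distinction between constant and parameter-dependent modes appears in [9]. The closest results come from matrix theory. For a direct sum of two matrices, the resolvent condition says that the summands have equal principal minors. Hartfiel and Loewy [10], [11] described such pairs when they are irreducible and have no cut. Chatterjee, Ghosh, Gurjar and Raj [12] settled the general case using an operation of Al Ahmadieh [13]; see also [14]. The classification below does not assume that the matrix splits as a direct sum, and in general it does not split.

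Several ideas are taken from that literature. Passing to a generic resolvent comes from [10], [11]. Induction along cuts, and pairs of cycles with no common cut, appear in [12]. Gallai's forcing relation [15] underlies the work on principal minors in [16]. The double spectrum of self-dual matrices is the classical Kramers degeneracy, and their relation to Pfaffians is in [17]. Pencils with repeated eigenvalues are also the subject of Kippenhahn's conjecture [18], [19]. I know of no earlier classification for rank-two coefficients.

Section II formulates the problem and Section III defines the three mechanisms. The results are stated in Section IV and proved in Section V.

## II. Problem Formulation

Let $\mathbf k=\{1,\dots,k\}$. For $\mathcal S\subset\mathbf k$, let $B_{\mathcal S}$ collect the columns of the $B_i$ with $i\in\mathcal S$, and let $C_{\mathcal S}$ collect the rows of the corresponding $C_i$. Put $B=B_{\mathbf k}$, $C=C_{\mathbf k}$, $F=\operatorname{blkdiag}\{F_i\}$ and

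$$\Sigma(p)=\begin{bmatrix}A(p)&B(p)\\C(p)&0\end{bmatrix},\qquad p\in\mathbb R^q .$$

The system is *polynomially parameterized* if $\Sigma$ has entries in $\mathbb R[p]$. In that case $\rho_j$ denotes the largest degree in $p_j$ of a minor of $\Sigma$. The system has a *rank-two parameterization* if

$$\Sigma(p)=M_0+\sum_{j=1}^qp_jM_j,\qquad \operatorname{rank}M_j\le2\quad(j\ge1).$$

Then $\rho_j\le2$. The parameterization is *homogeneous* if $M_0=0$. The linear parameterizations of [4] are the homogeneous ones in which every $M_j$ has rank one. "Almost all" means outside a proper algebraic set, and $\partial_j=\partial/\partial p_j$.

For $\mathcal S\subset\mathbf k$ define

$$N_{\mathcal S}(\lambda,p)=\begin{bmatrix}\lambda I-A&-B_{\mathcal S}\\-C_{\mathbf k-\mathcal S}&0\end{bmatrix}.$$

Its rank over $\mathbb R(\lambda,p)$ is $n+r_{\mathcal S}$, where $r_{\mathcal S}$ is the rank of $C_{\mathbf k-\mathcal S}(\lambda I-A)^{-1}B_{\mathcal S}$.

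An irreducible $\varphi\in\mathbb R[\lambda,p]$ is a *fixed factor*, with *witness* $\mathcal S$ and *deficiency* $d\ge1$, if $N_{\mathcal S}$ has rank $n-d$ modulo $\varphi$. Such a $\varphi$ divides $\det(\lambda I-A)$, so it will be taken monic in $\lambda$. By Lemma 1 below, the roots of the fixed factors make up the fixed spectrum for almost all $p$.

A fixed factor is *constant* if it does not depend on $p$. It is *firm* if it has a witness with $r_{\mathcal S}=0$, in which case its roots are firmly fixed [4, Remark 1]. A fixed factor that is neither constant nor firm is *exceptional*. The problem is to describe all exceptional factors of rank-two parameterizations.

## III. Preliminaries

As in [4], $\langle A\,|\,\mathscr B_{\mathcal S}\rangle$ is the controllable space of $(A,B_{\mathcal S})$, $[C_{\mathcal S}\,|\,A]$ is the unobservable space of $(C_{\mathcal S},A)$, and $\operatorname{grk}$ is generic rank. For $\mathcal S=\emptyset$ the two spaces are $0$ and $\mathbb R^n$. A matrix is *scalar* if it is a multiple of the identity.

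A *block matrix* on a finite set $J$ is a matrix $K=(K_{ij})_{i,j\in J}$ with $2\times2$ blocks. A *block similarity* is a map $K\mapsto TKT^{-1}$ with $T$ block diagonal. With $P=\operatorname{blkdiag}\{p_jI_2\}$, put

$$K[p]=(I-KP)^{-1}K .$$

This is the map $e\mapsto z$ defined by the loop equations $z=Kv$, $v=Pz+e$. It satisfies

$$\partial_lK[p]_{ij}=K[p]_{il}K[p]_{lj},\qquad (K[p])[p']=K[p+p']. \tag{3}$$

The matrix $K$ is *doubling* if every diagonal block of $K[p]$ is scalar, identically in $p$. It is *connected* if $K[p]_{ii}$ depends on $p_j$ whenever $i\ne j$.

For ordinary $J\times J$ matrices $Z,Z'$, let $Z\oplus Z'$ have blocks $\operatorname{diag}\{Z_{ij},Z'_{ij}\}$. A block matrix is *basic* if it is of one of the following types.

1. A *twin* is a matrix $Z\oplus Z$.
2. A *self-dual* matrix satisfies $K_{ji}=\operatorname{adj}K_{ij}$ for all $i,j$. The adjugate of a $2\times2$ matrix is its quaternion conjugate. It is linear and reverses products.
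3. A *double ring* is a matrix $Z_{\Pi}\oplus Z_{\Pi'}$, where $\Pi,\Pi'$ are permutation matrices of cycles through all of $J$ and
$$Z_\Pi=(D_1-\Pi D_2)^{-1}(D_3-\Pi D_4). \tag{4}$$
The matrices $D_1,\dots,D_4$ are diagonal and common to both rings, and $\det D_1\ne\det D_2$.

The inverse in (4) exists because $\det(D-\Pi D')=\det D-\det D'$ for diagonal $D,D'$. To interpret (4), regard index $j$ as an element with input $(D_1z-D_3v)_j$ and output $(D_2z-D_4v)_j$. Then $z=Z_\Pi v$ says that the elements are connected in a loop in the order $\Pi$.

Let $X,Y$ be disjoint sets with at least two elements each, and let $K',K''$ be block matrices on $X\cup\{*\}$ and $Y\cup\{*\}$ with zero $(*,*)$ blocks. Their *join* $K$ is given by

$$K'=\begin{bmatrix}K_X&U_X\\V_X&0\end{bmatrix},\quad K''=\begin{bmatrix}K_Y&U_Y\\V_Y&0\end{bmatrix},\quad K=\begin{bmatrix}K_X&U_XV_Y\\U_YV_X&K_Y\end{bmatrix}. \tag{5}$$

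Thus each network takes the place of the gain $p_*$ in the other. The *assembled* matrices form the smallest class that contains the basic matrices and is closed under block similarity and joins.

Block matrices arise from a rank-two parameterization as follows. The matrix $M_j^{\mathcal S}=-\partial_jN_{\mathcal S}$ is a submatrix of $M_j$. Call $j$ *internal* to $\mathcal S$ if $M_j^{\mathcal S}$ has rank two and its row and column spaces lie in those of $N_{\mathcal S}$ over $\mathbb R(\lambda,p)$. Factor $M_j^{\mathcal S}=G_jH_j$ with $G_j,H_j$ real and of inner dimension two. For internal $i,j$, the *port matrix* has blocks

$$W^{\mathcal S}_{ij}(\lambda,p)=H_i\,\Xi_j,\qquad\text{where } N_{\mathcal S}\,\Xi_j=G_j .$$

The choice of the solution $\Xi_j$ does not matter, and changing the factorizations gives a block similarity. If $N_{\mathcal S}$ is invertible, then $W^{\mathcal S}_{ij}=H_iN_{\mathcal S}^{-1}G_j$. For a set $J$ of internal indices write $W^{\mathcal S}_J=(W^{\mathcal S}_{ij})_{i,j\in J}$.

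## IV. Main Results

The first two theorems locate the exceptional factors, and the last two classify them.

**Theorem 1.** *Let $\varphi$ be a fixed factor of a polynomially parameterized system, with witness $\mathcal S$ and deficiency $d$. Then for every $j$,*

$$(r_{\mathcal S}+d)\deg_{p_j}\varphi\le\rho_j. \tag{6}$$

*In particular, there is no exceptional factor if $\rho_j\le1$ for all $j$.*

**Theorem 2.** *A system with a rank-two parameterization is structurally complete if and only if the following conditions hold.*

*(i) No complex number is a fixed eigenvalue for every $p$.*

*(ii) For each $\mathcal S\subset\mathbf k$ there is a $p$ for which $\langle A\,|\,\mathscr B_{\mathcal S}\rangle$ is not a proper subspace of $[C_{\mathbf k-\mathcal S}\,|\,A]$.*

*(iii) If $r_{\mathcal S}=1$ and $j$ is internal to $\mathcal S$, then $W^{\mathcal S}_{jj}$ is not a nonzero scalar matrix over $\mathbb R(\lambda,p)$.*

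**Remark 1.** In the homogeneous case $A(0)=0$, so (i) says that $\operatorname{grk}(A+BFC)=n$. Conditions (i) and (ii) are then those of [4, Theorem 2]. By Theorem 1 and Lemma 1, (i) and (ii) alone characterize structural completeness for every polynomial parameterization whose minors are multiaffine.

**Theorem 3.** *A connected block matrix over $\mathbb R$ or $\mathbb C$ is doubling if and only if it is assembled over the same field.*

**Theorem 4.** *(a) Let $\varphi$ be an exceptional factor of a rank-two parameterization, with witness $\mathcal S$ and deficiency $d$. Let $J$ index the parameters on which $\varphi$ depends. Then $r_{\mathcal S}=d=1$, $\varphi$ is multiaffine in $p$, and every $j\in J$ is internal to $\mathcal S$. For almost all real $(\lambda^0,p^0)$, the matrix $K=W^{\mathcal S}_J(\lambda^0,p^0)$ is connected and assembled, and for $\delta$ supported on $J$,*

$$\left(\frac{\varphi(\lambda^0,p^0+\delta)}{\varphi(\lambda^0,p^0)}\right)^2=\det(I-\Delta K),\qquad\Delta=\operatorname{blkdiag}\{\delta_jI_2\}. \tag{7}$$

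*(b) Conversely, every nonsingular, connected, assembled real matrix is a value of $W^{\mathcal S}_J$ for an exceptional factor of a two-channel system that has a homogeneous rank-two parameterization and satisfies (i) and (ii).*

**Corollary 1.** *The matrix $K$ in (7) can be replaced by a self-dual matrix $Q$. Consequently $\varphi(\lambda^0,p^0+\delta)$ is a constant multiple of*

$$\Big(\prod_{j\in J}\delta_j\Big)\operatorname{Pf}\big(\Omega(\Delta^{-1}-Q)\big),$$

*where $\Omega$ is block diagonal with blocks $\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$.*

**Remark 2.** None of the three basic types can be dropped from Theorem 3. Call $\operatorname{rank}K_{XY}$ a *cross rank* if $X,Y$ partition $J$ and have at least two elements each. A join has a cross rank at most $2$. A double ring with $|J|\ge4$ has one at most $3$, obtained by taking for $X$ two consecutive elements of one ring.

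Generic twins and generic self-dual matrices with $|J|=4$ have all cross ranks equal to $4$. The former have $\operatorname{tr}K_{12}K_{23}K_{31}\ne\operatorname{tr}K_{13}K_{32}K_{21}$, so they are not block similar to self-dual matrices. In the latter $K_{12}K_{23}K_{31}$ is not scalar, so they are not block similar to twins.

Finally, let $\Pi,\Pi'$ be the cycles $(1\,2\,3\,4\,5)$ and $(1\,3\,5\,2\,4)$. The double ring $\Pi\oplus\Pi'$ has all cross ranks equal to $3$. It has a block $K_{ij}$ of rank one with $K_{ji}=0$, which excludes the other two types.

Examples are obtained by generalizing (2). Let $Z(p)$ be square and linear in $p$, with $\det Z\not\equiv0$, and consider

$$\dot\xi=Z(p)\xi+\operatorname{diag}(\beta)u_2,\quad\dot\zeta=\beta_0u_1,\quad y_1=\operatorname{diag}(\gamma)\xi,\quad y_2=\gamma_0\zeta. \tag{8}$$

Here $\zeta$ is scalar, and the $\beta_i$ and $\gamma_i$ are new parameters of rank one. When these equal $1$, we have $\det(A+BFC)=-F_1(\operatorname{adj}Z)F_2\not\equiv0$, the system is controllable and observable, and both transfer matrices between the channels are nonzero. So (i) and (ii) hold. Moreover,

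$$N_{\{1\}}=\operatorname{blkdiag}\left\{\lambda I-Z(p),\begin{bmatrix}\lambda&-\beta_0\\-\gamma_0&0\end{bmatrix}\right\}. \tag{9}$$

Hence $\varphi$ is exceptional whenever $\lambda I-Z$ has nullity at least two modulo $\varphi$. For instance, take

$$Z=\begin{bmatrix}p_1&p_3&0&p_5\\p_4&p_2&-p_5&0\\0&p_6&p_1&p_4\\-p_6&0&p_3&p_2\end{bmatrix},\qquad\varphi=(\lambda-p_1)(\lambda-p_2)-p_3p_4+p_5p_6 .$$

The matrix $\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right](\lambda I-Z)$ is skew-symmetric with Pfaffian $\pm\varphi$, so $\varphi$ is exceptional. The six coefficient matrices of $Z$ generate the full matrix algebra. Thus no constant change of coordinates splits $Z$ into two subsystems.

**Remark 3.** The bound (6) is attained for all positive values $r,d,e$ of $r_{\mathcal S}$, $d$ and $\deg_{p_1}\varphi$. In (8), use $r$ copies of the $\zeta$-subsystem. Let $Z$ consist of $r+d$ copies of a cycle with $e$ arcs of weight $p_1$ and one arc of weight $p_2$. Then $\varphi=\lambda^{e+1}-p_1^ep_2$ has witness $\{1\}$ and deficiency $d$, and $p_1$ enters with rank $(r+d)e$.

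## V. Analyses

### A. Proof of Theorem 1

**Proposition 1** [20]. *A number $\lambda$ is a fixed eigenvalue of (1) if and only if $\operatorname{rank}N_{\mathcal S}(\lambda)<n$ for some $\mathcal S\subset\mathbf k$.*

**Lemma 1.** *Consider a polynomially parameterized system. The roots of its fixed factors are fixed eigenvalues for every $p$, and for almost all $p$ there are no others. There is a constant fixed factor if and only if (i) fails. There is a firm one if and only if (ii) fails.*

**Proof of Lemma 1:** The fixed factors with witness $\mathcal S$ are the irreducible factors of the greatest common divisor $f_{\mathcal S}$ of the $n\times n$ minors of $N_{\mathcal S}$. By Gauss's lemma, the quotients of these minors by $f_{\mathcal S}$ are coprime in $\mathbb R(p)[\lambda]$. Some polynomial combination of them is therefore a nonzero polynomial in $p$ alone. Wherever it does not vanish, the common roots of the minors are exactly the roots of $f_{\mathcal S}$. Proposition 1 now gives the first assertion.

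A constant factor clearly violates (i). Conversely, let $\lambda^0$ be fixed for every $p$. Since $\mathbb R^q$ is not a finite union of proper algebraic sets, a single $\mathcal S$ satisfies $\operatorname{rank}N_{\mathcal S}(\lambda^0,p)<n$ for all $p$. The minimal polynomial of $\lambda^0$ over $\mathbb R$ then divides $f_{\mathcal S}$.

Finally, $r_{\mathcal S}=0$ if and only if $\langle A\,|\,\mathscr B_{\mathcal S}\rangle\subset[C_{\mathbf k-\mathcal S}\,|\,A]$ for all $p$. In that case fix $p$, and let $\bar A$ be the map induced by $A$ on the quotient of these spaces. The Kalman decomposition gives $\operatorname{rank}N_{\mathcal S}=n-\dim\ker(\lambda I-\bar A)$. So the inclusion is proper for all $p$ exactly when the minors have a common root for all $p$, that is, when $f_{\mathcal S}\ne1$. ∎

**Proof of Theorem 1:** A minor of $N_{\mathcal S}$ is a combination of minors of $\Sigma$ with coefficients in $\mathbb R[\lambda]$, so its degree in $p_j$ is at most $\rho_j$. Choose a nonsingular submatrix of $N_{\mathcal S}$ of order $n+r_{\mathcal S}$. Modulo $\varphi$ its nullity is at least $r_{\mathcal S}+d$. Its Smith form over the localization of $\mathbb R[\lambda,p]$ at $(\varphi)$ shows that $\varphi^{r_{\mathcal S}+d}$ divides its determinant. Comparing degrees gives (6). An exceptional factor has $r_{\mathcal S}+d\ge2$ and depends on some $p_j$, which forces $\rho_j\ge2$. ∎

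### B. Proof of Theorem 2

**Lemma 2.** *Let $N=N_0-p_jGH$ be a nonsingular matrix over $\mathbb R[\lambda,p]$, where $N_0$ is free of $p_j$ and $G,H$ are constant with inner dimension two. Then $W=HN^{-1}G$ is a nonzero scalar matrix if and only if $N$ has nullity at least two modulo some irreducible $\varphi$ that depends on $p_j$. In that case $W=-(\partial_j\varphi/\varphi)I$.*

**Proof of Lemma 2:** Work over the field of rational functions in the other variables. After translating $p_j$, we may assume that $N_0$ is nonsingular. With $W_0=HN_0^{-1}G$ we have $W=(I-p_jW_0)^{-1}W_0$. For $\tau$ algebraic over this field, $N_0-\tau GH$ and the $2\times2$ matrix $I-\tau W_0$ have equal nullity. This nullity is two exactly when $W_0=\tau^{-1}I$. Such a $\tau$ exists if and only if $W_0$, or equivalently $W$, is a nonzero scalar matrix. Then $\varphi$ is a multiple of $p_j-\tau$ by a factor free of $p_j$, and $W=(\tau-p_j)^{-1}I$. ∎

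**Proof of Theorem 2:** Let $r_{\mathcal S}=1$, and choose a nonsingular submatrix $N^\circ$ of $N_{\mathcal S}$ of order $n+1$. A superscript $\circ$ will denote restriction to the chosen rows or columns. Then

$$N_{\mathcal S}=EN^\circ E', \tag{10}$$

where $E^\circ$ and $E'^\circ$ are identity matrices. By Cramer's rule, the entries of $E$ and $E'$ are, up to sign, ratios of minors of order $n+1$.

The row and column spaces of $M_j^{\mathcal S}$ lie in those of $N_{\mathcal S}$ if and only if $M_j^{\mathcal S}=E(M_j^{\mathcal S})^\circ E'$. By differentiating (10), this is equivalent to $(\partial_jE)N^\circ E'+EN^\circ\partial_jE'=0$. Restricting to the chosen columns, and then to the chosen rows, shows that it is equivalent to $\partial_jE=0$ and $\partial_jE'=0$. For internal $i,j$ we have $G_j=EG_j^\circ$ and $H_i=H_i^\circ E'$, so

$$W^{\mathcal S}_{ij}=H_i^\circ(N^\circ)^{-1}G_j^\circ. \tag{11}$$

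(Necessity) If (i) or (ii) fails, Lemma 1 shows that the system is structurally incomplete. Suppose (iii) fails for $\mathcal S$ and $j$. By (11) and Lemma 2, $N^\circ$ has rank at most $n-1$ modulo an irreducible $\varphi$ that depends on $p_j$. Since $E$ and $E'$ are free of $p_j$, their denominators are prime to $\varphi$. Reducing (10) modulo $\varphi$ shows that $\varphi$ is a fixed factor.

(Sufficiency) Suppose that (i) and (ii) hold and the system is structurally incomplete. By Lemma 1 it has an exceptional factor $\varphi$. Let $\mathcal S$ be a witness, and let $p_j$ be any parameter on which $\varphi$ depends. Theorem 1 gives $r_{\mathcal S}=d=\deg_{p_j}\varphi=1$.

Every minor of $N_{\mathcal S}$ of order $n+1$ is divisible by $\varphi^2$ and has degree at most two in $p_j$. It is therefore $\varphi^2$ times a polynomial free of $p_j$. Hence $M_j^{\mathcal S}$ has rank two and $E,E'$ are free of $p_j$, so $j$ is internal. Lemma 2 gives

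$$W^{\mathcal S}_{jj}=-(\partial_j\varphi/\varphi)\,I, \tag{12}$$

and (iii) fails. ∎

### C. Proof of Theorem 3

Lemmas 3 and 4 deal with basic matrices and joins. Lemmas 5–7 show that nothing else occurs.

**Lemma 3.** *Basic matrices are doubling. If $K$ is basic and $I-KP$ is invertible, then $K[p]$ is basic of the same type.*

**Proof of Lemma 3:** This is clear for twins. The map $K\mapsto(\operatorname{adj}K_{ji})_{i,j}$ is linear, reverses products, and fixes $I$ and $P$. If it fixes $K$, it therefore fixes $K[p]$. A block equal to its own adjugate is scalar, so self-dual matrices are doubling.

For a ring, put $\bar P=\operatorname{diag}\{p_j\}$. Then $(I-Z_\Pi\bar P)^{-1}Z_\Pi$ is given by (4), with $D_1-D_3\bar P$ and $D_2-D_4\bar P$ in place of $D_1$ and $D_2$. Its $j$th diagonal entry is $-\partial_j\log\det(I-Z_\Pi\bar P)$, and

$$\det(I-Z_\Pi\bar P)=\frac{\det(D_1-D_3\bar P)-\det(D_2-D_4\bar P)}{\det D_1-\det D_2}$$

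does not depend on $\Pi$. ∎

**Lemma 4.** *A join of doubling matrices is doubling. Conversely, let $K$ be connected and doubling, and let $X,Y$ partition $J$ with $|X|,|Y|\ge2$. If $K_{XY}$ and $K_{YX}$ have rank at most two, then $K$ is a join of two connected doubling matrices.*

**Proof of Lemma 4:** In both directions $K$ can be written in the form (5). Put

$$\Theta_X=V_XP_X(I-K_XP_X)^{-1}U_X .$$

For $x\in X$, let $\hat U_x$ and $\hat V_x$ be the $x$th blocks of $(I-K_XP_X)^{-1}U_X$ and $V_X(I-P_XK_X)^{-1}$. Use the same notation for $Y$. Differentiation and elimination in the loop equations give

$$\partial_x\Theta_X=\hat V_x\hat U_x,\qquad K[p]_{xy}=\hat U_x(I-\Theta_Y\Theta_X)^{-1}\hat V_y\qquad(x\in X,\ y\in Y), \tag{13}$$

$$K'[p_X,p_*]_{**}=(I-p_*\Theta_X)^{-1}\Theta_X,\qquad K[p]_{XX}=(K_X+U_X\Theta_YV_X)[p_X]. \tag{14}$$

The same formulas hold with $X$ and $Y$ exchanged. If $\Theta_Y=\theta_YI$ is scalar, then (14) gives

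$$K[p]_{XX}=K'[p_X,\theta_Y]_{XX}. \tag{15}$$

If $K'$ and $K''$ are doubling, then $\Theta_X$ and $\Theta_Y$ are scalar by (14). So $K$ is doubling by (15) and its counterpart for $Y$.

Conversely, let $K$ be connected and doubling. By (3), $K[p]_{xy}K[p]_{yx}$ is a nonzero scalar matrix. So all the $2\times2$ factors in (13) are invertible, and

$$\partial_y\Theta_Y\ \text{ is proportional to }\ (I-\Theta_Y\Theta_X)(\partial_x\Theta_X)^{-1}(I-\Theta_X\Theta_Y). \tag{16}$$

Fix $x$ and restrict $p_X$ to a generic line through $0$, with coordinate $\varepsilon$. On this line $\Theta_X=O(\varepsilon)$ and $(\partial_x\Theta_X)^{-1}=\varepsilon^m(T+O(\varepsilon))$ for an integer $m$ and a constant $T\ne0$. Proportionality is a closed condition. Dividing the right side of (16) by $\varepsilon^m$ and setting $\varepsilon=0$ shows that every $\partial_y\Theta_Y$ is proportional to $T$. In particular $T$ is invertible. Since $\Theta_Y(0)=0$, it follows that $\Theta_Y=\theta_YT$ for a nonconstant function $\theta_Y(p_Y)$.

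Replace $U_X,V_Y$ by $U_XT,\,T^{-1}V_Y$. This leaves $K$ unchanged and makes $\Theta_Y$ scalar. Repeat the limiting argument with $X$ and $Y$ exchanged. The limiting matrix is now scalar, so $\Theta_X$ is scalar too.

Because $\theta_Y$ is transcendental over the rational functions of $p_X$, (14) and (15) show that $K'$ is doubling. By (15), $K'[p_X,p_*]_{xx}$ depends on $p_*$ and on every $p_{x'}$ with $x'\ne x$. By (14), the $(*,*)$ block depends on every $p_x$. So $K'$ is connected. The same reasoning applies to $K''$. ∎

For the next three lemmas, let $K$ be connected and doubling, let $\mathbb F$ be the field of rational functions of $p$, and put $R=K[p]$. For $i\ne j$, (3) gives

$$R_{ij}R_{ji}=\partial_jR_{ii}=c_{ij}I,\qquad 0\ne c_{ij}=c_{ji}\in\mathbb F .$$

Fix $o\in J$, and put $\mathcal V=J-\{o\}$ and $c_x=c_{ox}$. To distinct $x,y\in\mathcal V$ attach the *label*

$$L_{xy}=R_{xo}^{-1}R_{xy}R_{oy}^{-1}.$$

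For a third vertex $z\in\mathcal V$, (3) gives

$$\partial_zR_{xo}=c_zR_{xo}L_{xz},\qquad\partial_zR_{oy}=c_zL_{zy}R_{oy},\qquad\partial_zR_{xy}=c_zR_{xo}L_{xz}L_{zy}R_{oy}.$$

Therefore

$$\partial_zL_{xy}=c_z\,(L_{xz}L_{zy}-L_{xz}L_{xy}-L_{xy}L_{zy}). \tag{17}$$

Multiplying out, and differentiating $R_{ox}R_{xo}=c_xI$ with respect to $p_y$, we also find

$$L_{xy}L_{yx}=\frac{c_{xy}}{c_xc_y}I,\qquad L_{xy}+L_{yx}=\frac{\partial_yc_x}{c_xc_y}I .$$

Thus $L_{xy}$ satisfies a monic quadratic equation whose coefficients are given by this sum and product. If $L_{xy}$ is not scalar, that quadratic is its characteristic polynomial, so $L_{yx}=\operatorname{adj}L_{xy}$.

Color the edge $xy$ of the complete graph on $\mathcal V$ *red* if its two labels are not scalar, *blue* if they are distinct scalars, and *white* if they are equal scalars. On every edge that is not blue, $L_{yx}=\operatorname{adj}L_{xy}$.

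**Lemma 5.** *Suppose that $yz$ is red or blue, and that neither $xy$ nor $xz$ has the color of $yz$. Then $L_{xy}=L_{xz}$ and $L_{yx}=L_{zx}$.*

**Proof of Lemma 5:** Let $yz$ be red. The labels on $xy$ and $xz$ are scalar, so (17) shows that $(L_{xz}-L_{xy})L_{zy}$ is scalar. Since $L_{zy}$ is not scalar, $L_{xz}=L_{xy}$. Applying (17) to $L_{yx}$ gives $L_{zx}=L_{yx}$ in the same way.

Let $yz$ be blue, with $L_{zy}=sI$ and $L_{yz}=tI$. Taking adjugates in (17) gives

$$\partial_zL_{yx}=c_z\big(s(L_{zx}-L_{yx})-L_{yx}L_{zx}\big).$$

Applying (17) directly to $L_{yx}$ gives the same formula with $t$ in place of $s$. Since $s\ne t$, we get $L_{zx}=L_{yx}$. Taking adjugates gives the other equality. ∎

A vertex $x\notin Y$ is *uniform* on $Y\subset\mathcal V$ if $(L_{xy},L_{yx})$ is the same for all $y\in Y$. A set $Y$ with $2\le|Y|<|\mathcal V|$ is a *module* if every vertex of $\mathcal V-Y$ is uniform on it. A set of such a size is *homogeneous* for a graph on $\mathcal V$ if each outside vertex is adjacent to all of it or to none of it.

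**Lemma 6.** *Suppose that red and blue edges both occur and that there is no module. Then the red graph and the blue graph are connected on $\mathcal V$, and there is no white edge. All red edges carry the same unordered pair of labels, and so do all blue edges.*

**Proof of Lemma 6:** By Lemma 5, a component of either graph that contains an edge is a module or is all of $\mathcal V$. So both graphs are connected.

*Neither graph has a homogeneous set.* Otherwise choose $Y$ maximal among the sets homogeneous for at least one of them, and call that graph $\Gamma$. Let $Y_1$ and $Y_0$ be the outside vertices that are adjacent and nonadjacent to $Y$ in $\Gamma$. Connectedness gives $Y_1\ne\emptyset$. Let $D$ be the set of vertices of $Y_0$ that are not uniform on $Y$, and let $x\in D$.

If $z\in Y_1$ and $xz\notin\Gamma$, then Lemma 5 equates the labels on $xy$ with those on $xz$ for every $y\in Y$. If $x'\in Y_0-D$ and $xx'\in\Gamma$, then it equates the labels on $xy$ with those on $x'y$. Either would make $x$ uniform. So $x$ is adjacent to all of $Y_1$ and to none of $Y_0-D$. Thus $Y\cup D$ is homogeneous, and maximality gives $D=\emptyset$.

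It follows that each outside vertex is joined to $Y$ in a single color. So $Y$ is homogeneous for the other graph as well. The same argument for that graph shows that the vertices of $Y_1$ are uniform. Then $Y$ is a module, a contradiction.

*The labels are all alike.* This step is Gallai's argument [15]. Let $\mathbb G$ be the complement of the red graph or of the blue graph. It has no homogeneous set. Call edges $xy,xz$ of $\mathbb G$ *linked* if $yz\notin\mathbb G$, and consider the equivalence classes generated by linking. By Lemma 5, the edges in one class carry the same unordered pair of labels.

Each class $\mathcal E$ is a connected subgraph. A vertex not covered by $\mathcal E$ is adjacent to both ends or to neither end of each edge in $\mathcal E$. Since there is no homogeneous set, $\mathcal E$ covers $\mathcal V$.

Suppose there were two classes. Choose $ab\in\mathcal E$ and $ac\in\mathcal E'\ne\mathcal E$. These edges are not linked, so $bc\in\mathbb G$. By symmetry we may assume $bc\notin\mathcal E$. Then $c$ is joined to both ends of $ab$ by edges of $\mathbb G$ outside $\mathcal E$.

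This property passes from an edge $a'b'\in\mathcal E$ to any linked edge $a'b''$. Indeed, $b''\ne c$ because $b'b''\notin\mathbb G$. Next, $cb''\in\mathbb G$, since otherwise $a'c$ would be linked to $a'b''$. Finally, $cb''$ is linked to $cb'$ and so lies outside $\mathcal E$. Hence $\mathcal E$ does not cover $c$, a contradiction.

So each of the two complements consists of a single class. The complement of the blue graph contains a red edge, and is therefore entirely red. The lemma follows. ∎

**Proposition 2** [21]. *If a graph with at least two vertices and its complement are both connected, then the graph contains an induced path on four vertices.*

**Lemma 7.** *Under the hypotheses of Lemma 6, there are distinct $s,t\in\mathbb F$ and linear orders $<_1,<_2$ on $\mathcal V$ with the following property. After conjugation by one matrix in $GL_2(\mathbb F)$, every $L_{xy}$ is diagonal, and its $\nu$th diagonal entry is $s$ if $x<_\nu y$ and $t$ otherwise.*

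**Proof of Lemma 7:** Rewrite (17) as

$$\Phi_z(x,y):=(L_{xz}-L_{xy})(L_{zy}-L_{xy})=c_z^{-1}\partial_zL_{xy}+L_{xy}^2 .$$

It follows that, for pairs that avoid $z$,

$$L_{xy}=L_{x'y'}\quad\Longrightarrow\quad\Phi_z(x,y)=\Phi_z(x',y'). \tag{18}$$

By Proposition 2 there are four vertices with $12,23,34$ blue and $13,14,24$ red. Write $L_{12}=sI$, $L_{21}=tI$ and $L_{14}=g$. Lemma 5 gives

$$L_{32}=L_{34}=sI,\qquad L_{23}=L_{43}=tI,\qquad L_{24}=g .$$

By (18),

$$\det(g-sI)\,I=\Phi_4(1,2)=\Phi_4(3,2)=0,\qquad\det(g-tI)\,I=\Phi_4(2,1)=\Phi_4(2,3)=0 .$$

So $g$ has the distinct eigenvalues $s,t$. Conjugate all labels so that $g=\operatorname{diag}\{s,t\}$. This preserves Lemma 5 and (18), which involve no derivatives. By Lemma 6, every label is now diagonal with entries in $\{s,t\}$.

For $\nu=1,2$, orient $x\to y$ when the $\nu$th diagonal entry of $L_{xy}$ is $s$. This defines two tournaments, and it remains to exclude cyclic triangles. A triangle with two colors has a source or a sink, by Lemma 5.

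A cyclic triangle of one color has $L_{xy}=L_{yz}=L_{zx}=\ell$ for some label $\ell$. Then $\Phi_z(x,y)=(s-t)^2I$ is invertible. Let $x'y'$ be any edge of that color that avoids $z$, named so that $L_{x'y'}=\ell$. By (18), $L_{x'z}$ and $L_{zy'}$ differ from $\ell$ in both diagonal entries. So $x'z$ and $y'z$ have that color too. Every vertex meets an edge of that color, so all edges at $z$ have it. This contradicts the connectedness of the graph of the other color. ∎

**Proof of Theorem 3:** Assembled matrices are doubling by Lemmas 3 and 4. For the converse we use induction on $|J|$.

Suppose first that there is a module $Y$, and put $X=J-Y$, so that $|X|\ge2$. For $x\in X-\{o\}$ and $y\in Y$ we have $R_{xy}=R_{xo}L_{xy}R_{oy}$, with $L_{xy}$ independent of $y$. Every block row of $R_{XY}$ is therefore a left multiple of the block row $o$, and $\operatorname{rank}R_{XY}\le2$. Likewise $\operatorname{rank}R_{YX}\le2$. Setting $p=0$ gives the same bounds for $K$. By Lemma 4, $K$ is a join of two smaller connected doubling matrices, and induction applies.

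Suppose now that there is no module. We show that $R$ is block similar over $\mathbb F$ to a basic matrix. The block similarity $T_o=I$, $T_x=R_{xo}^{-1}$ turns $R$ into the matrix with blocks $c_j\hat L_{ij}$. Here $c_o=1$, $\hat L_{xy}=L_{xy}$, $\hat L_{xo}=\hat L_{ox}=I$, and $\hat L_{jj}=a_jI$ for some $a_j\in\mathbb F$.

*Case 1: No edge is red.* All blocks are scalar, so the matrix is a twin. This includes $|J|\le2$.

*Case 2: No edge is blue.* Then $\hat L$ is self-dual. A further block similarity by $S_j=\operatorname{diag}\{c_j,1\}$ gives the blocks $S_i\hat L_{ij}\operatorname{adj}S_j$, which form a self-dual matrix.

*Case 3: Both colors occur.* By Lemma 7 the matrix is block similar to $Z_1\oplus Z_2$. With $w_j=c_jv_j$, the equation $z=Z_\nu v$ reads

$$z_o=a_ow_o+\sum_{y\in\mathcal V}w_y,\qquad z_x=a_xw_x+w_o+s\sum_{y>_\nu x}w_y+t\sum_{y<_\nu x}w_y .$$

Define

$$\begin{aligned}\mathrm{in}_x&=z_x+(s-a_x)w_x,&\mathrm{out}_x&=z_x+(t-a_x)w_x,\\ \mathrm{in}_o&=w_o+t(z_o-a_ow_o),&\mathrm{out}_o&=w_o+s(z_o-a_ow_o).\end{aligned}$$

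Arrange $J$ in a cycle, with $o$ followed by $\mathcal V$ in the order $<_\nu$. Substitution shows that the output of each index equals the input of the next. These equations have the form $D_1z-D_3v=\Pi_\nu(D_2z-D_4v)$, with diagonal matrices independent of $\nu$ and $\det D_1-\det D_2=t-s\ne0$. So $Z_1\oplus Z_2$ is a double ring.

In each case, specialize at a generic point $p^0$ of the ground field. Then $K[p^0]$ is block similar over that field to a basic matrix. By (3) and Lemma 3, so is $K=(K[p^0])[-p^0]$. ∎

### D. Proof of Theorem 4

**Proof of Theorem 4:** (a) The assertions about $r_{\mathcal S}$, $d$, the degrees and the internal indices were obtained in the proof of Theorem 2. Take $(\lambda^0,p^0)$ at which $N^\circ$ is invertible. Moving to $p^0+\delta$ changes $N^\circ$ by $-\sum_{j\in J}\delta_jG_j^\circ H_j^\circ$. By (11) and the standard formulas for such an update,

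$$W^{\mathcal S}_J(\lambda^0,p^0+\delta)=K[\delta],\qquad\frac{\det N^\circ(\lambda^0,p^0+\delta)}{\det N^\circ(\lambda^0,p^0)}=\det(I-\Delta K).$$

Since $\det N^\circ$ is $\varphi^2$ times a polynomial free of the parameters in $J$, (7) follows. By (12), $K$ is doubling.

For distinct $i,j\in J$, the function $\partial_j(\partial_i\varphi/\varphi)$ is nonzero. Otherwise $\varphi\,\partial_i\partial_j\varphi=\partial_i\varphi\,\partial_j\varphi$, and the irreducible $\varphi$ would divide one of its own nonzero derivatives. So $K$ is connected for almost all $(\lambda^0,p^0)$, and Theorem 3 shows that it is assembled.

(b) Take $Z(p)=PK$ in (8). This is a homogeneous rank-two parameterization that satisfies (i) and (ii). Factor the coefficient of $p_j$ as the $j$th block column of $I$ times the $j$th block row of $K$. Since $K$ and the matrix (9) are nonsingular, every $j\in J$ is internal to $\mathcal S=\{1\}$, and

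$$W^{\mathcal S}_J=K(\lambda I-PK)^{-1}=\lambda^{-1}K[p/\lambda].$$

This equals $K$ at $\lambda=1$, $P=0$. Its diagonal blocks are scalar. They are nonzero, by connectedness if $|J|\ge2$ and by nonsingularity if $|J|=1$.

Fix $j\in J$. The necessity part of Theorem 2 gives a fixed factor $\varphi$ with witness $\mathcal S$ that depends on $p_j$. It is exceptional by Lemma 1. By (12) and connectedness, it depends on every parameter in $J$. It depends on no other parameter, because it divides $\det(\lambda I-A)$. ∎

**Proof of Corollary 1:** We show by induction that for each assembled $K$ there is a self-dual $Q$ with $\det(I-PK)=\det(I-PQ)$. Block similarity does not change this determinant. A twin or double ring is a sum $Z\oplus Z'$ with $\det(I-\bar PZ)=\det(I-\bar PZ')$, so $Q=Z\oplus Z^{\mathsf T}$ will do.

For a join, in the notation of Lemma 4,

$$\det(I-P'K')=\det(I-P_XK_X)(1-p_*\theta_X)^2,$$

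$$\det(I-PK)=\det(I-P_XK_X)\det(I-P_YK_Y)(1-\theta_X\theta_Y)^2 .$$

Thus the determinants for $K'$ and $K''$ determine the one for $K$. Replace $K',K''$ by self-dual matrices with the same determinants. Their $(*,*)$ blocks are scalar with zero trace, and hence zero. Their join is self-dual, which completes the induction.

Finally, $\Omega(\Delta^{-1}-Q)$ is skew-symmetric. Taking square roots in (7) gives the Pfaffian formula. ∎

## VI. Concluding Remarks

For affine parameters of rank at most two, the fixed factors missed by the two rank-one conditions come from twins, self-dual matrices, double rings and their joins. The classification describes the port matrix of the parameters involved. It is not a state-space normal form for the whole system, and it does not classify the failures of conditions (i) and (ii).

Three problems remain open here: (1) to classify the exceptional factors at rank three, where Theorem 1 shows that they are still multiaffine; (2) to find a graphical form of condition (iii) when each parameter occupies at most two entries; and (3) to extend Theorem 3 to repeated eigenvalues that form a Jordan block.
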